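# Sharp limits of bias compression for time-constant treatments in longitudinal models

Claude

*Autonomous unpublished manuscript*

**Abstract:** Lockwood and McCaffrey showed that mixed models can compress selection bias as the number of measurements per individual grows, and observed that this fails when treatment does not change over time. This article determines what any estimator can achieve in that case under their assumptions of normal individual factors, common additive effects and unrestricted selection. For a binary treatment and normal errors, the minimax error with $n$ individuals is asymptotic to $\pi\sqrt{(\nu^2+\tau^2)/\log n}$. Here $\nu^2$ is the variance of the relevant combination of factors, and $\tau^2$ is the error variance with which the measurements determine it. The lower bound comes from a selection mechanism defined by the exit of Brownian motion from an interval. Suppose instead that the errors, of given covariance, are only independent of the factors and mean independent of treatment. Then, under a mild reliability condition, the largest bias that no sample size can remove is exactly $\tau/\sqrt{p(1-p)}$, where $p$ is the treated fraction. With three or more treatment groups, a bias of order $\nu$ remains in the worst case, whatever the numbers of individuals and measurements.

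**Keywords and phrases:** longitudinal data analysis, mixed models, selection bias, minimax lower bounds, partial identification, Skorokhod embedding.

## 1. Introduction

Repeated test scores carry information about the unmeasured differences among students that confound observational comparisons. Lockwood and McCaffrey (11) showed that generalized least squares (GLS) uses this information automatically. In their model, scores depend on normally distributed student factors, and treatment may depend on those factors in any way. Their main condition is that the information about the factors in the scores grows without bound. In many designs the selection bias of GLS then shrinks, a property they call bias compression.

They also found an important exception. In their simulations, the bias did not shrink when each student stayed in one treatment condition throughout the study. The same difficulty arises in comparisons between districts that exchange no students, and for the first teachers in a study when teacher effects persist completely. Their explanation is that no student is observed under both conditions. This leaves open whether the failure belongs to the estimator or to the model, and how much a better estimator could recover.

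Later work on panels with factor structure does not settle the question. Avarucci and Zaffaroni (2) establish bias removal by feasible GLS, Bai (3) analyzes least squares, and Zhu (18) and Armstrong, Weidner and Zeleneev (1) obtain rates that allow weak factors. These results need variation in the regressor that the factors cannot absorb. Methods that do without such variation add instruments (7), a model for selection or for the copula (8; 13), or restrictions involving auxiliary covariates (10; 15). The closest precedents for our negative results concern normal outcomes under parametric selection. Rotnitzky, Cox, Bottai and Robins (14) find slow polynomial rates and ambiguity about a sign, and Miao, Ding and Geng (12) give mirror-image missing data models with the same observed distribution. We know of no earlier minimax analysis of the present model with unrestricted selection.

Our main contribution is two lower bounds that apply to all estimators and have exact constants. The first limits what can be gained from more students. With normal errors, the best worst-case error is of order $1/\sqrt{\log n}$. With a million students it still exceeds $0.57$ standard deviations of student heterogeneity, however many tests are given. The second limits what can be gained from more tests when the errors need not be normal. It gives the exact worst-case bias that remains with infinitely many students, provided that the tests are moderately reliable. Relative to student heterogeneity, this bias vanishes uniformly over effects exactly when the first condition of the Lockwood–McCaffrey theorem holds.

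Several tools are borrowed. We use Le Cam's two-point method (17) and Skorokhod's embedding of a two-point distribution in Brownian motion (16). The matching upper bounds rest on an elementary periodicity of characteristic functions, for which we claim no novelty. Related arguments are used for symmetric mixtures (4; 9) and in deconvolution by phase functions (5). Logarithmic rates are familiar from normal deconvolution (6), although here they persist even as the measurement error vanishes.

Section 2 explains the main construction in the standard unobserved effects model. Section 3 states the results for the general model, and Section 4 evaluates them in examples. Section 5 discusses their scope. Proofs are in Appendix A.

## 2. Time-Constant Treatments in the Standard Case

### *2.1. Model Specification*

We observe $T$ scores and a treatment indicator for each of $n$ independent and identically distributed students, with

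$$\boldsymbol Y_i=\boldsymbol\mu+\mathbf 1\theta D_i+\mathbf 1\delta_i+\boldsymbol\epsilon_i. \tag{1}$$

Here $D_i\in\{0,1\}$, $P(D_i=1)=p\in(0,1)$ and $q=1-p$. The student effect $\delta_i$ is $N(0,\nu^2)$ in the population, and its dependence on $D_i$ is unrestricted. In this section $\boldsymbol\epsilon_i$ is $N(\mathbf 0,\sigma^2\boldsymbol I)$ and independent of $(\delta_i,D_i)$. We write $\phi_u$ for the $N(0,u)$ density, $\phi=\phi_1$, and $\Phi$ for the standard normal distribution function.

### *2.2. The Mixed Model Estimator*

The fixed effects estimator of $\theta$ is undefined. GLS reduces to the difference between the average scores of the two groups, so its bias is $E(\delta\mid D=1)-E(\delta\mid D=0)$. This is largest when treatment is assigned by a threshold on $\delta$, and then equals $\nu\phi(\Phi^{-1}(p))/(pq)$. For equal groups this is about $1.60\nu$, for every $T$.

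### *2.3. A Selection Mechanism That Hides the Sign of the Effect*

Take $\nu=1$ and fix $b>0$. Let $B$ be a standard Brownian motion, and define

$$\zeta=\inf\{t:B_t\notin(-bp,\,bq)\},\qquad D=1\{B_\zeta=bq\},\qquad V=B_1-B_\zeta. \tag{2}$$

Then $B_\zeta=b(D-p)$, and optional stopping gives $P(D=1)=p$ and $E\zeta=b^2pq$.

Consider two populations. In the first, $\delta=B_1$ and $\theta=-b$. In the second, $\delta=-B_1$ and $\theta=b$. Both have exactly normal student effects, and $\delta+\theta(D-p)$ equals $V$ in the first and $-V$ in the second. When $\zeta\le1$, the variable $V$ is a Brownian increment taken after treatment has been decided, so it is symmetric within each group. The two populations therefore differ only through the event $\zeta>1$, whose probability is of order $\exp\{-\pi^2/(2b^2)\}$.

The same exponent appears when one tries to tell two such populations apart. Candidate effects that differ by $2b$ give residuals that agree modulo $2b$. After centering, their characteristic functions at frequency $\pi/b$ differ by a rotation through the angle $2\pi p$. Both cannot be positive, as normality would require. For large $T$ their modulus is about $\exp\{-\pi^2/(2b^2)\}$, so the rotation is visible once this exceeds the sampling error $n^{-1/2}$. The agreement of the two exponents is the source of the exact constant in Theorem 1.

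## 3. Extensions to the General Heterogeneity Model

### *3.1. Model Specification*

We now use the general model of (11), with a separate mean and treatment effect for each test:

$$\boldsymbol Y_i=\boldsymbol\mu+\boldsymbol\theta D_i+\boldsymbol A\boldsymbol\delta_i+\boldsymbol\epsilon_i. \tag{3}$$

The matrix $\boldsymbol A$ is $T\times d$ of rank $d$, and $\boldsymbol\delta_i\sim N(\mathbf 0,\boldsymbol S)$. The error $\boldsymbol\epsilon_i$ is independent of $\boldsymbol\delta_i$, has covariance $\boldsymbol\Psi$, and satisfies $E(\boldsymbol\epsilon_i\mid D_i)=\mathbf 0$. Both $\boldsymbol S$ and $\boldsymbol\Psi$ are positive definite. Every equation has the same regressors, so GLS is again the difference in group means.

The target is $\beta=\boldsymbol c'\boldsymbol\theta$ for a given $\boldsymbol c$, such as the effect on one test or the average effect. Put $\boldsymbol a=\boldsymbol A'\boldsymbol c$. We assume $\boldsymbol a\ne\mathbf 0$, since otherwise there is no selection bias. Define

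$$\boldsymbol G=(\boldsymbol A'\boldsymbol\Psi^{-1}\boldsymbol A)^{-1},\qquad \nu^2=\boldsymbol a'\boldsymbol S\boldsymbol a,\qquad \tau^2=\boldsymbol a'\boldsymbol G\boldsymbol a,\qquad s^2=\nu^2+\tau^2.$$

Let $\lambda$ be the smallest eigenvalue of $\boldsymbol S^{1/2}\boldsymbol G^{-1}\boldsymbol S^{1/2}$. The maximum of $\tau/\nu$ over $\boldsymbol c$ is $\lambda^{-1/2}$. For fixed $\boldsymbol S$, condition 1 of the theorem in (11) is equivalent to $\lambda\to\infty$. In the standard case, with $\boldsymbol c=\mathbf 1/T$, we have $\tau^2=\sigma^2/T$.

For given $(\boldsymbol A,\boldsymbol S,\boldsymbol\Psi,p)$ we consider three nested classes.

- $\mathcal M$ contains all models satisfying the assumptions above.
- $\mathcal M_N$ also requires $\boldsymbol\epsilon$ to be normal.
- $\mathcal M_I$ further requires that $\boldsymbol\epsilon$ be independent of $(\boldsymbol\delta,D)$, and that $P(D=1\mid\boldsymbol\delta)$ be a monotone function of $\boldsymbol a'\boldsymbol\delta$, in either direction.

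The minimax error over a class $\mathcal C$ is

$$r_n(\mathcal C)=\inf\Big\{r:\ \text{some estimator satisfies }\sup_{\mathcal C}P(|\widehat\beta-\beta|>r)\le\tfrac14\Big\}.$$

Estimators may use $\boldsymbol A,\boldsymbol S,\boldsymbol\Psi$ and $p$. Lower bounds on $r_n$ thus allow everything that is available to infeasible GLS.

### *3.2. An Estimator for $\beta$*

Let $\boldsymbol H=\boldsymbol G\boldsymbol A'\boldsymbol\Psi^{-1}$, so that $\boldsymbol H\boldsymbol A=\boldsymbol I$. The Bartlett score $X=\boldsymbol a'\boldsymbol H\boldsymbol Y$ satisfies

$$X=\text{constant}+\gamma D+U,\qquad U=\boldsymbol a'\boldsymbol\delta+e, \tag{4}$$

where $\gamma=\boldsymbol a'\boldsymbol H\boldsymbol\theta$, and $e=\boldsymbol a'\boldsymbol H\boldsymbol\epsilon$ has variance $\tau^2$. The remainder $\boldsymbol c'\boldsymbol Y-X$ does not involve $\boldsymbol\delta$. We estimate $\beta-\gamma$ by its difference in group means, and add the following estimate of $\gamma$.

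Let $\widehat p$ and $\widehat q$ be the sample fractions. For real $t$, put $R_i(t)=X_i-\bar X-t(D_i-\widehat p)$, and

$$\widehat s(t)^2=\frac1n\sum_iR_i(t)^2,\qquad F_t(\xi)=\frac1n\sum_i\exp\{\mathrm i\xi R_i(t)\}.$$

Let $\mathcal S$ be the sector of nonzero complex numbers with $|\arg z|<\pi\min(\widehat p,\widehat q)$, and put

$$C_L=\{t:\ F_t(\xi)\in\mathcal S\text{ whenever }0\le\xi\,\widehat s(t)\le L\}.$$

Let $L_n=\lfloor\sqrt{\log n}-1\rfloor$. Choose the largest integer $\widehat L\in[4,L_n]$ for which $C_{\widehat L}$ is nonempty, and set $\widehat\gamma=(\inf C_{\widehat L}+\sup C_{\widehat L})/2$. If there is no such integer, use the difference in group means of $X$. If a group is empty, report zero. This estimator does not use $\boldsymbol S$.

### *3.3. Limits of Bias Compression*

The first result concerns the number of students.

**Theorem 1.** *Fix $\boldsymbol A,\boldsymbol S,\boldsymbol\Psi,p$ and $\boldsymbol c$.*

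1. *For every $n\ge1$,*
$$r_n(\mathcal M_I)\ge\frac{\pi\nu}{\sqrt{2\log(3n)}}.$$
2. *As $n\to\infty$,*
$$\sqrt{\log n}\;r_n(\mathcal M_N)\to\pi\sqrt{\nu^2+\tau^2},\qquad \liminf\sqrt{\log n}\;r_n(\mathcal M_I)\ge\pi\nu.$$

With normal errors, consistent estimation is possible, but additional tests can only lower the constant toward $\pi\nu$. Restricting the model to independent errors and monotone selection improves the constant by a factor of at most $\sqrt{1+1/\lambda}$.

The general model of (11) does not assume normal errors, and there the number of tests matters more. Let $\Delta$ be the supremum of $|\beta-\widetilde\beta|$ over pairs of models in $\mathcal M$ with the same distribution of $(D,\boldsymbol Y)$. Then $\Delta/2$ is the worst-case error of the best possible analysis of the whole population. Define $\lambda_p$ by

$$2\Phi\Big(-\frac1{2\sqrt{pq\lambda_p}}\Big)=\max(p,q).$$

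For equal groups, $\lambda_p<2.2$.

**Theorem 2.**

1. *For all $\boldsymbol A,\boldsymbol S,\boldsymbol\Psi,p$ and $\boldsymbol c$,*
$$\frac{\tau}{\sqrt{pq}}\min\Big(1,\sqrt{\lambda/\lambda_p}\Big)\le\frac\Delta2\le\frac{\tau}{\sqrt{pq}}.$$
*In particular, $\Delta/2=\tau/\sqrt{pq}$ when $\lambda\ge\lambda_p$. The upper bound also holds for pairs of models with different $\boldsymbol S$.*
2. *There are constants $K_p$ and $n_p$, depending only on $p$, such that for $\lambda\ge\lambda_p$ and $n\ge n_p$ the ratio of $r_n(\mathcal M)$ to*
$$\tau+\frac{\nu}{\sqrt{\log n}}+\sqrt{\frac{\boldsymbol c'\boldsymbol\Psi\boldsymbol c}{n}}$$
*lies between $1/K_p$ and $K_p$.*

By part 1, for fixed $p$, the supremum of $\Delta/\nu$ over $\boldsymbol c$ tends to zero if and only if $\lambda\to\infty$. In this sense bias compression extends to time-constant binary treatments. By part 2, an error of order $\nu/\sqrt\lambda$ requires a number of students exponential in $\lambda$.

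In the example that proves the lower bound in part 1, $\boldsymbol\epsilon$ is independent of $\boldsymbol\delta$ and independent of $D$, but not of the pair. This feature cannot be removed.

**Proposition 1.** *Suppose that two models in $\mathcal M$ give the same distribution of $(D,\boldsymbol Y)$, and that in each of them $\boldsymbol\epsilon$ is independent of $(\boldsymbol\delta,D)$. Then they have the same $\beta$.*

### *3.4. Two Candidate Estimates, and More Than Two Groups*

The construction in Section 2.3 confuses only two values of the effect. The next result shows that, with normal errors, the logarithmic rate is entirely the cost of choosing between two candidates. Let $\mathcal M_N^*$ be the union of the classes $\mathcal M_N$ over all positive definite factor covariances $\widetilde{\boldsymbol S}\preceq\boldsymbol S$.

**Theorem 3.** *Fix $\boldsymbol A,\boldsymbol S,\boldsymbol\Psi,p$ and $\boldsymbol c$. There are estimators $\widehat\beta_1,\widehat\beta_2$ with $\min_j|\widehat\beta_j-\beta|=O_P(n^{-1/8})$ uniformly over $\mathcal M_N^*$. When $p=1/2$ this rate is optimal: there is an absolute constant $c_0>0$ such that, for large $n$, every pair of estimators satisfies*

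$$\sup_{\mathcal M_N^*}P\big(\min_j|\widehat\beta_j-\beta|\ge c_0\nu n^{-1/8}\big)>\tfrac14.$$

Finally, suppose that each student belongs permanently to a group $J\in\{1,\dots,K\}$, with positive shares $p_1,\dots,p_K$, and that $\boldsymbol Y=\boldsymbol\theta_J+\boldsymbol A\boldsymbol\delta+\boldsymbol\epsilon$ with unrestricted group effects.

**Theorem 4.** *Let $K\ge3$ and $m=p_1+p_2$. For every $\boldsymbol A,\boldsymbol S,\boldsymbol\Psi$ and $\boldsymbol c$ there are two models with the same distribution of $(J,\boldsymbol Y)$ in which $\boldsymbol c'(\boldsymbol\theta_2-\boldsymbol\theta_1)$ equals $b\nu$ and $-b\nu$, where*

$$b=\sqrt{(1-m)\log(1/m)}.$$

*In both, $\boldsymbol\delta\sim N(\mathbf 0,\boldsymbol S)$, and $\boldsymbol\epsilon\sim N(\mathbf 0,\boldsymbol\Psi)$ is independent of $(\boldsymbol\delta,J)$. If $p_1=p_2$, there is also such a pair with*

$$b\ge\pi\Big/\sqrt{2\log\frac{4}{\pi(1-m)}}.$$

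## 4. Numerical Examples

**Example 1** (Standard model)**.** Take equal groups and an intra-class correlation of $0.75$, so that $\lambda=3T$. The worst-case bias of GLS is $1.60\nu$. With unrestricted error distributions, the irreducible bias in Theorem 2 is $2\nu/\sqrt{3T}$. This is $0.52\nu$ for $T=5$ and $0.26\nu$ for $T=20$. Theorem 1 shows that these gains are out of reach in practice, even with independent normal errors. For any $T$, guaranteeing an error of $0.5\nu$ requires more than $10^8$ students. Guaranteeing $0.25\nu$ requires more than $10^{33}$.

**Example 2** (Changing test content)**.** As in Example 2 of (11), let the weights move linearly from one factor to another, with $\boldsymbol\Psi=\sigma^2\boldsymbol I$. For the effect on the last test, $\tau^2=\sigma^2(4T-2)/\{T(T+1)\}$. With equal groups and fixed $\boldsymbol S$, the irreducible bias over $\mathcal M$ is asymptotic to $4\sigma/\sqrt T$.

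**Example 3** (A small third group)**.** Suppose that two districts each enroll 49.5 percent of students and a third enrolls 1 percent. By Theorem 4, the same population data can be consistent with each of the large districts outperforming the other by more than $\nu$.

## 5. Discussion

The failure of mixed models for time-constant binary treatments can be overcome in principle, and Theorems 1 and 2 determine by how much. Their practical message supports the caution of Lockwood and McCaffrey, since no method has small worst-case error at a realistic sample size. The estimator of Section 3.2 serves to show that the lower bounds are sharp. It is not proposed for applied use.

The upper bounds depend on normality of the factors and on effects that are common to all students. The lower bounds remain valid if those assumptions are relaxed. They need not hold if the analyst knows the direction of selection or a parametric form for it.

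Two questions remain open. Over $\mathcal M_I$, we have placed the asymptotic constant between $\pi\nu$ and $\pi\sqrt{\nu^2+\tau^2}$ but have not found its value. For jointly independent errors of unknown distribution, Proposition 1 gives identification and Theorem 1 gives a lower bound, but we have not determined the minimax rate.

## 6. Appendix A

We use two devices repeatedly. First, suppose that two models in $\mathcal C$ have $\beta=\pm b$, and that their $n$-student distributions are at total variation distance less than $1/2$. Then $r_n(\mathcal C)\ge b$, because for $r<b$ the events $|\widehat\beta\mp b|\le r$ are disjoint. The $n$-student distance is at most $n$ times the one-student distance. It is also at most $\sqrt{n\mathcal H^2}$, where $\mathcal H^2=\int(\sqrt{dP}-\sqrt{dQ})^2$ is computed for one student (17).

Second, scalar examples embed in Equation 3. Given $(x,D)$ with $x\sim N(0,\nu^2)$, put $\boldsymbol v=\boldsymbol S\boldsymbol a/\nu^2$ and $\boldsymbol\delta=\boldsymbol vx+\boldsymbol\delta^\perp$. Take $\boldsymbol\delta^\perp\sim N(\mathbf 0,\boldsymbol S-\nu^2\boldsymbol v\boldsymbol v')$ and $\boldsymbol\epsilon\sim N(\mathbf 0,\boldsymbol\Psi)$, independent of each other and of $(x,D)$. Then $\boldsymbol\delta\sim N(\mathbf 0,\boldsymbol S)$ and $\boldsymbol a'\boldsymbol\delta=x$. With $\boldsymbol\theta=\beta\boldsymbol A\boldsymbol v$ and $\boldsymbol\mu=-p\boldsymbol\theta$, we have $\boldsymbol c'\boldsymbol\theta=\beta$ and

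$$\boldsymbol Y=\boldsymbol A\boldsymbol v\{x+\beta(D-p)\}+\boldsymbol A\boldsymbol\delta^\perp+\boldsymbol\epsilon. \tag{5}$$

The distance between two such models is at most the distance between their laws of $(D,x+\beta(D-p))$.

### *6.1. Proof of Theorem 1*

*Lower bounds over $\mathcal M_I$.* Use Equation 2, and apply Equation 5 with $(x,\beta)=(\nu B_1,-\nu b)$ and with $(x,\beta)=(-\nu B_1,\nu b)$. The terms in braces are $\nu V$ and $-\nu V$. Both models belong to $\mathcal M_I$ by Lemma 1(i) below.

If $b=\pi/\sqrt{2\log(3n)}$, Lemma 1(ii) bounds the $n$-student distance by $4/(3\pi)<1/2$. This proves part 1. If $b=(1-\eta)\pi/\sqrt{\log n}$ with $0<\eta<1$, Lemma 1(iii) gives $n\mathcal H^2\to0$. Letting $\eta\downarrow0$ proves the second assertion of part 2.

*Lower bound over $\mathcal M_N$.* Keep the latter choice of $b$, and let $(x,D)$ have the law of $(\pm sB_1,D)$, with $\beta=\mp sb$. Put

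$$\boldsymbol\Sigma=\boldsymbol S+\boldsymbol G,\qquad \boldsymbol v=\boldsymbol\Sigma\boldsymbol a/s^2,\qquad \boldsymbol\Omega=\boldsymbol G-\boldsymbol G\boldsymbol\Sigma^{-1}\boldsymbol G\succ0.$$

Let $\boldsymbol z\sim N(\mathbf 0,\boldsymbol\Omega)$ be independent of $x$. Its dependence on $D$ is specified below. Independently of $(x,D,\boldsymbol z)$, take independent vectors $\boldsymbol u^\perp\sim N(\mathbf 0,\boldsymbol\Sigma-s^2\boldsymbol v\boldsymbol v')$ and $\boldsymbol\epsilon^\perp\sim N(\mathbf 0,\boldsymbol\Psi-\boldsymbol A\boldsymbol G\boldsymbol A')$. Define

$$\boldsymbol u=\boldsymbol vx+\boldsymbol u^\perp,\quad \boldsymbol e=\boldsymbol G\boldsymbol\Sigma^{-1}\boldsymbol u+\boldsymbol z,\quad \boldsymbol\delta=\boldsymbol u-\boldsymbol e,\quad \boldsymbol\epsilon=\boldsymbol A\boldsymbol e+\boldsymbol\epsilon^\perp.$$

These vectors are jointly normal, with $\operatorname{Var}(\boldsymbol u)=\boldsymbol\Sigma$ and $\operatorname{Var}(\boldsymbol e)=\operatorname{Cov}(\boldsymbol u,\boldsymbol e)=\boldsymbol G$. Hence $\boldsymbol\delta$ and $\boldsymbol\epsilon$ are independent, with covariances $\boldsymbol S$ and $\boldsymbol\Psi$. The condition $E(\boldsymbol\epsilon\mid D)=\mathbf 0$ holds if

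$$E(\boldsymbol zD)=-\boldsymbol G\boldsymbol a\,E(xD)/s^2. \tag{6}$$

To arrange this, let $w(x)=P(D=1\mid x)$ and $\kappa=\min(w,1-w)$. For $|t|\le1$, set

$$P(D=1\mid x,\boldsymbol z)=w(x)+t\,\kappa(x)\operatorname{sign}(\boldsymbol a'\boldsymbol G\boldsymbol\Omega^{-1}\boldsymbol z).$$

This preserves the law of $(x,D)$. It gives $E(\boldsymbol zD)=tC\,E\{\kappa(x)\}\boldsymbol G\boldsymbol a$, where $C>0$ does not depend on $b$. By Lemma 1(iii), $E\kappa(x)$ is bounded away from zero. Also

$$|E(xD)|=s\,E(B_1B_\zeta)/b=s\,E\min(\zeta,1)/b\le sbpq\to0.$$

So Equation 6 holds for some $|t|\le1$ when $n$ is large.

With $\boldsymbol\theta=\beta\boldsymbol A\boldsymbol v$ and $\boldsymbol\mu=-p\boldsymbol\theta$, the scores are $\pm sV\boldsymbol A\boldsymbol v+\boldsymbol A\boldsymbol u^\perp+\boldsymbol\epsilon^\perp$. Again $n\mathcal H^2\to0$, and so $\liminf\sqrt{\log n}\,r_n(\mathcal M_N)\ge\pi s$.

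*Upper bound.* The error term in $\boldsymbol c'\boldsymbol Y-X$ has mean zero given $D$, and variance $\boldsymbol c'(\boldsymbol\Psi-\boldsymbol A\boldsymbol G\boldsymbol A')\boldsymbol c\le\boldsymbol c'\boldsymbol\Psi\boldsymbol c$. By Chebyshev's inequality, the error in estimating $\beta-\gamma$ is

$$O_P\big(\sqrt{\boldsymbol c'\boldsymbol\Psi\boldsymbol c/n}\big), \tag{7}$$

with constants depending only on $p$. Lemma 2(ii) completes the proof. □

Write $p_*=\min(p,q)$. In the setting of Equation 2, let $P_-$ and $P_+$ be the laws of $(D,V)$ and $(D,-V)$.

**Lemma 1.**

*(i) $P(D=1\mid B_1)$ is nondecreasing in $B_1$.*

*(ii) The total variation distance between $P_-$ and $P_+$ is at most $P(\zeta>1)$. For all $t>0$, $P(\zeta>t)\le(4/\pi)\exp\{-\pi^2t/(2b^2)\}$.*

*(iii) If $b\le1/4$, then*

$$\mathcal H^2(P_-,P_+)\le\frac{128}{p_*b}\exp(-\pi^2/b^2),\qquad E\min_jP(D=j\mid B_1)\ge\frac{p_*}{16}.$$

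*Proof.* (i) The process $B_t-\min(t,1)B_1$ is independent of $B_1$. Holding it fixed and increasing $B_1$ raises the whole path. This cannot change an exit at the top into an exit at the bottom.

(ii) By the strong Markov property, the density of $V$ restricted to $\{D=j\}$ is $g_j+k_j$. Here

$$g_j(y)=E[\phi_{1-\zeta}(y);\,D=j,\ \zeta<1]$$

is even, and $k_j$ is the contribution of $\{\zeta>1\}$. This proves the first assertion.

The density of $B_t$ restricted to $\{\zeta>t\}$ is given by the classical series

$$\frac2b\sum_{l\ge1}\sin(l\pi p)\sin\frac{l\pi(y+bp)}b\exp\Big(-\frac{l^2\pi^2t}{2b^2}\Big),\qquad -bp<y<bq. \tag{8}$$

The survival probability solves the heat equation and decreases in $t$, so it is concave in the starting point. By symmetry it is largest when $p=1/2$. In that case, integrating Equation 8 gives an alternating series with decreasing terms, and its first term is the stated bound.

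(iii) Markov's inequality gives $P(\zeta>1/2)\le2b^2pq\le p_*/2$. Also $\phi_u(y)\ge1/4$ for $u\in[1/2,1]$ and $|y|\le1/2$. Hence $g_j(y)\ge p_*/8$ for $|y|\le1/2$.

The function $k_j$ vanishes outside $[-b,b]$. By Equation 8 it is at most $(4/b)\exp\{-\pi^2/(2b^2)\}$. Substitution in

$$\mathcal H^2\le\sum_{j=0}^1\int_{-b}^b\frac{\{k_j(y)-k_j(-y)\}^2}{4g_j(y)}\,dy$$

gives the first bound. The density of $B_1$ restricted to $\{D=j\}$ is at least $g_j(y-b(j-p))$, which is at least $p_*/8$ for $|y|\le1/4$. Integrating the smaller of these two densities gives the second bound. □

**Lemma 2.** *The following hold with probability tending to one as $n\to\infty$, uniformly over the stated class and over $T,\boldsymbol A,\boldsymbol S,\boldsymbol\Psi$ and $\boldsymbol c$.*

*(i) Over $\mathcal M$, $|\widehat\gamma-\gamma|\le K(\tau+\nu/\sqrt{\log n})$, where $K$ depends only on $p$.*

*(ii) Over $\mathcal M_N$, $|\widehat\gamma-\gamma|\le(1+\eta)\pi s/\sqrt{\log n}$, for any fixed $\eta>0$.*

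*Proof.* We may assume $0<\widehat p<1$ and $L_n\ge4$. For $t\ne t'$ and $\xi=2\pi/|t-t'|$, we have $F_t(\xi)=\exp(\pm2\pi\mathrm i\widehat p)F_{t'}(\xi)$. Therefore

$$F_t(\xi)\text{ and }F_{t'}(\xi)\text{ cannot both belong to }\mathcal S. \tag{9}$$

Also $|\widehat s(t)-\widehat s(t')|\le|t-t'|/2$.

Suppose that $F_\gamma(\xi)\in\mathcal S$ for $0\le\xi\le\Xi$, and write $\widehat s=\widehat s(\gamma)$. If $t\in C_L$ with $L\ge4$, Equation 9 gives $|t-\gamma|\le2\pi\max\{1/\Xi,\widehat s(t)/L\}$. It follows that

$$|t-\gamma|\le2\pi\max\{1/\Xi,\ \widehat s/(L-\pi)\}. \tag{10}$$

Put $M=\min(\Xi\widehat s,L_n)$, so that $\gamma\in C_L$ for all $L\le M$. If $\widehat L$ exists, then $\widehat L\ge\max(4,M-1)$, and hence $\widehat L-\pi\ge M/6$. Equation 10 then gives $|\widehat\gamma-\gamma|\le12\pi\widehat s/M$. If $\widehat L$ does not exist, then $M<4$, and the Cauchy–Schwarz inequality bounds the error of the difference in means by $\widehat s/\sqrt{\widehat p\widehat q}$. In both cases,

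$$|\widehat\gamma-\gamma|\le\frac{6\pi}{\sqrt{\widehat p\widehat q}}\max\Big(\frac1\Xi,\frac{\widehat s}{L_n}\Big). \tag{11}$$

If $\Xi\widehat s\ge L_n$, more is true. Then $\gamma\in C_{L_n}$, and Equation 10 gives $\widehat s(t)\le\widehat sL_n/(L_n-\pi)$ on that set. By Equation 9 the set has diameter at most $2\pi\widehat s/(L_n-\pi)$. Its midpoint therefore satisfies

$$|\widehat\gamma-\gamma|\le\pi\widehat s/(L_n-\pi). \tag{12}$$

It remains to choose $\Xi$. Let $\chi$ be the characteristic function of $U$. The function $n^{-1}\sum_i\exp(\mathrm i\xi U_i)-\chi(\xi)$ vanishes at zero, and its derivative has mean absolute value at most $s/\sqrt n$. Centering at $\bar U$ changes it by at most $\xi|\bar U|$. Thus

$$E\sup_{0\le\xi\le\Xi}|F_\gamma(\xi)-\chi(\xi)|\le2\Xi s/\sqrt n.$$

Take $\Xi=\min\{(\sqrt{\log n}-\tfrac12)/\nu,\ \sqrt{p_*}/\tau\}$. We have $\chi(\xi)=\exp(-\nu^2\xi^2/2)\chi_e(\xi)$, where $\chi_e$ is the characteristic function of $e$. On $[0,\Xi]$ it satisfies $|\chi_e(\xi)-1|\le\tau^2\xi^2/2\le p_*/2$. Moreover,

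$$E\sup_{0\le\xi\le\Xi}\big|\exp(\nu^2\xi^2/2)F_\gamma(\xi)-\chi_e(\xi)\big|\le2(\sqrt{\log n}+1)\exp\big(\tfrac18-\tfrac12\sqrt{\log n}\big)\to0.$$

So with probability tending to one, $\exp(\nu^2\xi^2/2)F_\gamma(\xi)$ stays within $p_*$ of $1$ on $[0,\Xi]$. Its argument is then at most $\pi p_*/2$ in absolute value. Since $\widehat p\to p$ in probability, $F_\gamma$ stays in $\mathcal S$ on $[0,\Xi]$ with probability tending to one.

The law of large numbers for $\boldsymbol a'\boldsymbol\delta$ and Markov's inequality for $e$ give $\widehat s\le2\nu+L_n\tau$ with probability tending to one. Equation 11 now proves (i).

For (ii), $U$ is $N(0,s^2)$. The same argument applies with $(\nu,\tau)$ replaced by $(s,0)$, so that $\Xi=(\sqrt{\log n}-\tfrac12)/s$. Since $\widehat s/s=1+O_P(n^{-1/2})$, we have $\Xi\widehat s\ge L_n$ with probability tending to one, and Equation 12 applies. □

### *6.2. Proof of Theorem 2*

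*Lower bound in part 1.* Put $b=(\tau/\sqrt{pq})\min(1,\sqrt{\lambda/\lambda_p})$, $\boldsymbol v=\boldsymbol G\boldsymbol a/\tau^2$ and $\nu_*^2=1/(\boldsymbol v'\boldsymbol S^{-1}\boldsymbol v)$. Since $\boldsymbol S^{-1}\preceq\boldsymbol G^{-1}/\lambda$, we have $\nu_*^2\ge\lambda\tau^2$. Thus $b/\nu_*\le(pq\lambda_p)^{-1/2}$.

Let $N\sim N(0,\nu_*^2)$ be independent of $D$. Put $W=N+b(D-p)$ and $w=P(D=1\mid W)$. Then

$$E\min(w,1-w)=\int\min\{p\phi_{\nu_*^2}(y-bq),\,q\phi_{\nu_*^2}(y+bp)\}\,dy\ge2p_*\Phi\Big(-\frac b{2\nu_*}\Big)\ge pq.$$

Choose $t\in[0,1]$ with $t\,E\min(w,1-w)=pq$. Construct a binary variable $D^*$ such that

$$P(D=1,D^*=0\mid W)=P(D=0,D^*=1\mid W)=t\min(w,1-w).$$

Then $(W,D^*)$ has the same law as $(W,D)$. Hence $x=W-b(D^*-p)$ is $N(0,\nu_*^2)$ and independent of $D^*$. Since $P(D=1,D^*=0)=pq$, the variable $D^*$ is also independent of $D$. Define

$$\boldsymbol\delta=\boldsymbol vx+\boldsymbol\delta^\perp,\qquad \boldsymbol\epsilon=b(D^*-p)\boldsymbol A\boldsymbol v+\boldsymbol\epsilon^\perp.$$

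Here $\boldsymbol\delta^\perp$ and $\boldsymbol\epsilon^\perp$ are centered normal vectors, independent of each other and of the preceding variables. Their covariances are $\boldsymbol S-\nu_*^2\boldsymbol v\boldsymbol v'$ and $\boldsymbol\Psi-b^2pq\boldsymbol A\boldsymbol v\boldsymbol v'\boldsymbol A'$. The first is positive semidefinite by the definition of $\nu_*$. So is the second, because $b^2pq\,\boldsymbol v\boldsymbol v'\preceq\tau^2\boldsymbol v\boldsymbol v'\preceq\boldsymbol G$ and $\boldsymbol A\boldsymbol G\boldsymbol A'\preceq\boldsymbol\Psi$.

With $\boldsymbol\theta=-b\boldsymbol A\boldsymbol v$ and $\boldsymbol\mu=-p\boldsymbol\theta$, this model belongs to $\mathcal M$ and has $\beta=-b$. Its scores are

$$\boldsymbol Y=\boldsymbol A\boldsymbol vN+\boldsymbol A\boldsymbol\delta^\perp+\boldsymbol\epsilon^\perp,$$

which are centered normal and independent of $D$. Negating $(\boldsymbol\mu,\boldsymbol\theta,\boldsymbol\delta,\boldsymbol\epsilon)$ gives a model with the same observed distribution and $\beta=b$.

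*Upper bound in part 1.* Two models with the same observed distribution have the same $\beta-\gamma$. Label them so that $\widetilde\nu\ge\nu$, and suppose that $h=\gamma-\widetilde\gamma\ne0$. By Equation 4, $\widetilde U$ has the law of $U+h(D-p)$. Hence $U/h$ and $\widetilde U/h+p$ have the same law modulo 1.

Cancel the nonzero normal factor from each Fourier coefficient. This shows that $e/h$ and $\widetilde e/h+p+N$ have the same law modulo 1, where $N$ is now an independent centered normal variable with variance $(\widetilde\nu^2-\nu^2)/h^2$. Put

$$x=\widetilde e/h-(1-2p)/4,\qquad y=e/h+(1-2p)/4.$$

Then $y$ and $x+\tfrac12+N$ have the same law modulo 1, and

$$Ex^2=Ey^2=\frac{\tau^2}{h^2}+\frac1{16}-\frac{pq}4.$$

By Lemma 3 below, this quantity is at least $1/16$. Hence $|h|\le2\tau/\sqrt{pq}$.

*Part 2.* The upper bound follows from Lemma 2(i) and Equation 7. Lower bounds of the orders of the first two terms follow from part 1 and Theorem 1. For the third term, use random assignment, independent normal errors, $\boldsymbol\mu=\mathbf 0$ and $\boldsymbol\theta=\pm b\boldsymbol\Psi\boldsymbol c/(\boldsymbol c'\boldsymbol\Psi\boldsymbol c)$. The $n$-student Kullback–Leibler divergence is at most $2nb^2/(\boldsymbol c'\boldsymbol\Psi\boldsymbol c)$. For $b=\tfrac13\sqrt{\boldsymbol c'\boldsymbol\Psi\boldsymbol c/n}$, Pinsker's inequality bounds the total variation distance by $1/3$. □

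**Lemma 3.** *Let $\|\cdot\|$ denote distance to the nearest integer. Let $N$ be a centered normal variable, possibly degenerate, that is independent of $x$. Then*

$$\max\{E\|x\|^2,\ E\|x+\tfrac12+N\|^2\}\ge\tfrac1{16}.$$

*Proof.* The function $g(z)=E\|z+\tfrac12+N\|^2$ is even and has period 1. We claim that $u\mapsto g(\sqrt u)$ is convex and nonincreasing on $[0,1/4]$. If $N=0$, this follows from $g(z)=(\tfrac12-z)^2$ on $[0,1/2]$.

Otherwise $g''=2-2\vartheta$, where $\vartheta$ is the density of $N$ modulo 1. This density decreases on $[0,1/2]$, by Jacobi's product formula. So $g'$ is convex there, and it vanishes at both endpoints by symmetry. Therefore $g'\le0$ and $g'(z)/z$ is nondecreasing, which proves the claim.

If $E\|x\|^2\le1/16$, Jensen's inequality now gives

$$E\|x+\tfrac12+N\|^2=Eg(\|x\|)\ge g(\tfrac14)=\tfrac12E\big(\|\tfrac14+N\|^2+\|\tfrac14-N\|^2\big).$$

The last two distances sum to at least $1/2$, so the right side is at least $1/16$. □

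### *6.3. Proof of Proposition 1*

As before, the models share $\beta-\gamma$. Suppose that $h=\gamma-\widetilde\gamma\ne0$. Write $X-\widetilde\gamma D$ as $x+hD+e$ in the first model and as $\widetilde x+\widetilde e$ in the second, where $x$ and $\widetilde x$ are normal. The functions

$$f_j(z)=E[\exp(\mathrm izx);D=j],\qquad g_j(z)=E[\exp(\mathrm iz\widetilde x);D=j]$$

are entire, of order at most two. By joint independence, $\exp(\mathrm ijhz)f_j\chi_e=g_j\chi_{\widetilde e}$ for real $z$ and $j=0,1$. The error characteristic functions are nonzero near the origin. Therefore $\exp(\mathrm ihz)f_1g_0=f_0g_1$ near the origin, and hence everywhere.

The characteristic function $f=f_0+\exp(\mathrm ihz)f_1$ of $x+hD$ thus satisfies $fg_0=f_0(g_0+g_1)$. Neither $g_0+g_1$ nor $f_0+f_1$ has a complex zero. A zero of $f$ would force $f_0=0$ and then $f_1=0$, so $f$ has no zeros. By Hadamard's factorization theorem, $x+hD$ is normal, possibly degenerate. Its centered characteristic function is therefore positive on the real line. But at $2\pi/h$ it equals $\exp(-2\pi\mathrm ip)\exp(-2\pi^2\nu^2/h^2)$, a contradiction. □

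### *6.4. Proof of Theorem 3*

*Upper bound.* Work under the empirical distribution, and omit the hats on $p$ and $q$. Let $\widehat\gamma_0$ be the difference in group means of $X$. Let $W$ be $X$ minus its group mean, and put $Z=D-p$. Then $E(W\mid Z)=0$ and $Z^2=(q-p)Z+pq$. The third and fourth cumulants of $W+bZ$ are therefore

$$\begin{aligned}
\kappa_3(b)&=\kappa_3(0)+3E(W^2Z)\,b+pq(q-p)\,b^3,\\
\kappa_4(b)&=\kappa_4(0)+4E(W^3Z)\,b+6(q-p)E(W^2Z)\,b^2+pq(1-6pq)\,b^4.
\end{aligned}$$

It follows that

$$Q(b):=\kappa_4(b)-2(q-p)\,b\,\kappa_3(b)=\alpha_0+\alpha_1b-\alpha b^4,\qquad \alpha=pq(1-2pq)>0.$$

This polynomial is strictly concave. Let $b_0$ be its maximizer. Let $b_1,b_2$ be its real roots, or set both equal to $b_0$ if it has none. For $b_0\le x<y$,

$$Q(x)-Q(y)=4\alpha\int_x^y(u^3-b_0^3)\,du\ge\alpha\int_x^y(u-x)^3\,du=\frac\alpha4(y-x)^4,$$

and the corresponding inequality holds to the left of $b_0$. Compare any $b$ with the root on the same side of $b_0$, or with $b_0$ itself if $Q<0$ everywhere. This gives

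$$\min_j|b_j-b|^4\le4|Q(b)|/\alpha.$$

At $b=\widehat\gamma_0-\gamma$, we have $W+bZ=U-\bar U$, a centered normal sample with variance at most $s^2$. Its third and fourth sample cumulants are $O_P(s^3n^{-1/2})$ and $O_P(s^4n^{-1/2})$, and $|b|\le\widehat s(\gamma)/\sqrt{pq}$. So $Q(b)=O_P(s^4n^{-1/2})$, uniformly over $\mathcal M_N^*$. One of the estimates $\widehat\gamma_0-b_j$ is therefore within $O_P(sn^{-1/8})$ of $\gamma$. Equation 7 accounts for $\beta-\gamma$.

*Lower bound.* When $p=1/2$, the variables $\zeta$ and $D$ in Equation 2 are independent by symmetry. Put $\zeta_*=\min(\zeta,1/4)$ and $w=1-E\zeta_*$. With $N$ an independent standard normal variable, let $P_*$ be the law of $(D,\sqrt{1-\zeta_*}\,N)$, and let $P_0$ be the law of $(D,\sqrt w\,N)$.

Each of $P_\pm$ is within total variation distance $P(\zeta>1/4)\le(4/\pi)\exp\{-\pi^2/(8b^2)\}$ of $P_*$. Let $y_1,y_2$ be independent copies of $(E\zeta_*-\zeta_*)/w$. They have mean zero and absolute value at most $1/3$. A normal integral and Brownian scaling give

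$$\chi^2(P_*\,\|\,P_0)=E(1-y_1y_2)^{-1/2}-1\le(Ey_1^2)^2\le Cb^8$$

for an absolute constant $C$. Take $b=2c_0n^{-1/8}$ with $c_0$ small. For large $n$, both $P_\pm^{\otimes n}$ are then within distance $1/20$ of $P_0^{\otimes n}$.

Through Equation 5, the laws $P_-,P_0,P_+$ give models with $\beta=-\nu b,0,\nu b$. For $P_0$ we use $x=\nu\sqrt w\,N$. The factor covariance is then $\boldsymbol S-(1-w)\nu^2\boldsymbol v\boldsymbol v'$, so this model belongs to $\mathcal M_N^*$.

Two estimates cannot come closer than $\nu b/2$ to all three values. Under $P_0$, one of the values is therefore missed with probability at least $1/3$. Under its own model, that value is missed with probability at least $1/3-1/20>1/4$. □

### *6.5. Proof of Theorem 4*

It suffices to find $x\sim N(0,1)$, a label $J$ with the required shares, and constants $b_j$ with $b_2-b_1=b$, such that $x-b_j$ is symmetric given $J=j$. Indeed, embed $\nu x$ as in Equation 5 and take $\boldsymbol\theta_j=-\nu b_j\boldsymbol A\boldsymbol v$. Then $\boldsymbol Y$ is symmetric about zero given $J$. Negating the effects, factors and errors gives the second model.

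Let $b=\sqrt{(1-m)\log(1/m)}$. Split $[-b,b]$ into adjacent intervals $I_1,I_2$ with lengths in the ratio $p_1:p_2$. Their midpoints satisfy $b_2-b_1=b$. For $j=1,2$, the function

$$f_j(x)=\frac m{2b}\int_{I_j}\phi_m(x-y)\,dy$$

has integral $p_j$ and is symmetric about $b_j$. The sum $f_1+f_2$ is even. It is at most $\phi$, because for $|y|\le b$,

$$\frac{m\,\phi_m(x-y)}{\phi(x)}\le\sqrt m\,\exp\Big\{\frac{y^2}{2(1-m)}\Big\}\le1.$$

Assign $f_1$ and $f_2$ to the first two groups. Divide the even remainder $\phi-f_1-f_2$ among the other groups in proportion to their shares, with $b_j=0$.

If $p_1=p_2$, use Equation 2 with $p=1/2$ and $x=B_1$. By continuity, we can choose $b$ so that $P(\zeta>1)=1-m$. Assign students to group 1 or 2 if their path exits at the bottom or the top by time 1. Divide the rest at random among the other groups. The required symmetry holds with $b_1=-b/2$, $b_2=b/2$ and all other $b_j=0$. Lemma 1(ii) gives $1-m\le(4/\pi)\exp\{-\pi^2/(2b^2)\}$, which is the stated bound on $b$. □
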